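# Multidimensional Isotonic Regression with Half the Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ points in $d$-dimensional space, ordered componentwise, the fastest known isotonic regression algorithms take $n\log^{d\pm O(1)}n$ time. This paper lowers the exponent to $d/2+O(1)$ for several problems. For the $L_\infty$ metric the algorithms are exact and deterministic, and include the strict regression. For $L_1$ and $L_2$ they come within a factor $1+\varepsilon$ of the optimal error. For unweighted $L_1$ there is also an exact algorithm, in which the old exponent is paid only for the values that must be changed. As a by-product, strict $L_\infty$ regression on any dag with $n$ vertices and $m$ edges takes $O(m\log n+n\log^2n)$ time, where the previous bound was $O(mn)$.

**Keywords:** isotonic regression, multidimensional ordering, dominance, strict regression

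## 1 Introduction

Let $V$ be a set of $n$ points in $d$-dimensional space, with $u\preceq v$ iff $u_i\le v_i$ for all $i$. A function $g$ on $V$ is *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. Given values $f$ and positive weights $w$, an $L_p$ *isotonic regression* is an isotonic $g$ minimizing the *error* $\|f-g\|_p$, where

$$\|x\|_p=\Big(\sum_v w(v)|x_v|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_v w(v)|x_v|.$$

Stout [14] embedded this ordering in a directed acyclic graph (dag) with $\Theta(n\log^{d-1}n)$ edges, the condensed rendezvous dag. Later work has improved the algorithms that run on this dag, but its size has remained a bottleneck.

We avoid representing the ordering. Instead we access it through *batches*: given sets $P$ and $Q$, mark each $v\in Q$ for which some $u\in P$ has $u\preceq v$. We reduce the regression problems to batches of total size $n\log^{O(1)}n$, with an exponent independent of $d$. A batch can be answered while spending only one logarithm for every two dimensions. The results are as follows.

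| Regression | Previous best | This paper |
|---|---|---|
| $L_\infty$ Min, Max | $n\log^{d-1}n$ [15] | $n\log^{\lfloor d/2\rfloor+o(1)}n$ |
| $L_\infty$ Basic, Prefix, unweighted | $n\log^{d-1}n$ [14] | $n\log^{\lfloor d/2\rfloor+o(1)}n$ |
| $L_\infty$ Strict | $n\log^{d+1}n$ [14] | $n\log^{\lfloor d/2\rfloor+1+o(1)}n$ |
| $L_1$, unweighted | $n\log^{d+O(1)}n$ [14, 17] | $n\log^{\lfloor d/2\rfloor+O(1)}n+k\log^{d+O(1)}n$ |
| $L_1$, $L_2$, integer data, within $1+\varepsilon$ | $n\log^{d+O(1)}n$ (exact) [14, 17] | $\varepsilon^{-7}n\log^{\lfloor d/2\rfloor+6+o(1)}n$ |

Here $k$ is the least number of values that must be changed to make $f$ isotonic. We do not improve the worst case of exact $L_1$ or $L_2$ regression, nor weighted Prefix.

Section 2 reviews earlier work and Section 3 treats batches. Sections 4 and 5 contain the regression algorithms, and Section 6 has final comments. The Appendix proves a covering lemma.

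## 2 Background

The bounds in [14] for $L_1$ and $L_2$ exceed $n$ by polynomial factors. Progress on network flow [5, 17] has removed these factors for polynomially bounded integer data. Wice [17] shows that a maximum flow and minimum cut, with $m$ edges and integer capacities at most $W$, can be found in $O((m+n)\log^{O(1)}(n+W))$ expected time. Combined with partitioning [13] and the dag of [14], this gives the last two entries of the middle column.

For $L_\infty$, the $\Theta(n\log^dn)$ bound of [14] was lowered by one logarithm in [15]. On general dags, Kyng, Rao and Sachdeva [10] obtain $O(m)$ expected time for $L_\infty$ and $O(mn)$ for Strict. Embeddings whose paths have length 2 need $\Omega(n\log^dn)$ edges [3].

The closest geometric work is that of Chan, Larsen and Pătraşcu [4], who answer a batch in $O(n\log^{d-3}n)$ expected time for $d\ge4$. Using their algorithm in Section 5 would give exponent $d-2$, or $d-1$ for Strict. Our exponents are smaller than these for all $d\ge5$.

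Throughout, $d$ is fixed and implied constants may depend on it, but an $O(1)$ in the exponent of $\log n$ does not. The model is the real RAM with $\Theta(\log n)$-bit words for indices.

## 3 Multidimensional Ordering

A *grid* is a product $\prod_{i=1}^a\{0,\dots,2^{b_i}-1\}$, and its elements are *cells*. A set $W$ of cells is an *up-set* if $z\in W$ and $z\preceq z'$ imply $z'\in W$. Let $s_j$ be the vector with 1 in its first $j$ coordinates and 0 elsewhere. The *label* $\tau(z)$ of $z$, relative to $W$, is the number of $j\in\{0,\dots,a\}$ with $z-s_j\in W$.

**Lemma 1** *The labels are isotonic. A cell has label at least 1 iff it is in $W$, and has label $a+1$ iff some cell of $W$ is smaller in every coordinate. If $z\preceq z'$ both have label $j$, where $1\le j\le a$, then $z_j=z'_j$.*

*Proof:* We have $\tau(z)>j$ iff $z-s_j\in W$, which gives the first two statements. If $z_j<z'_j$ then $z'-s_j\succeq z-s_{j-1}\in W$, so $\tau(z')>j$. □

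An *$\ell$-block* is a pair $(X,Y)$ of sets of cells, with $\ell$ designated coordinates in each of which every cell of $X$ is strictly smaller than every cell of $Y$. It *covers* the pairs in $X\times Y$. The *load* of a family of blocks is the largest number containing any one cell. A pair $x\preceq y$ *crosses* an up-set $U$ if $x\notin U$ and $y\in U$. The next lemma is proven in the Appendix.

**Lemma 2** *The pairs crossing an up-set of $\{0,\dots,2^b-1\}^d$ can be covered by 1-blocks of load $d$ together with 2-blocks of load $b\,2^{O(\sqrt{\log b})}$. The blocks containing each cell can be listed in $O(2^{(d+1)b})$ total time.*

After one initial sort we may assume that all coordinates are integers of size $O(n)$.

**Proposition 3** *For $d\ge2$, a batch with $N=|P|+|Q|=O(n)$ can be answered in $O(N\delta_d)$ time, where*
$$\delta_d=\log^{\lfloor d/2\rfloor-1}n\cdot2^{O(\sqrt{\log\log n})}.$$

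*Proof:* One van Emde Boas tree [16], emptied after each use, sorts in $O(N\log\log n)$ time. It also handles $d\le3$ in this time, by the usual sweep that maintains a staircase (see [9]).

Let $d\ge4$. Use brute force if $N<2^{d+1}$, and otherwise put $b=\lfloor\lg N/(d+1)\rfloor$. Rank the points from $0$ to $N-1$ in each coordinate, with $P$ before $Q$ in ties. Place a point with ranks $r_i$ in the cell with coordinates $\lfloor2^br_i/N\rfloor$. Let $W$ be the up-set generated by the cells of $P$, and give each point the label of its cell.

Points of $Q$ with label $d+1$ can be marked at once. For any other $v\in Q$, and any $u\in P$ with $u\preceq v$, we have $1\le\tau(u)\le\tau(v)\le d$. There are two cases.

- Suppose $\tau(u)=\tau(v)=j$. By Lemma 1 their cells agree in coordinate $j$. Group the points of label $j$ by that coordinate of their cell, and recurse on each group. Each point is in at most one group, and a group has at most $\lceil N/2^b\rceil$ points.
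- Suppose $\tau(u)<\tau(v)=j$. Then their cells cross the up-set $\{\tau\ge j\}$. Apply Lemma 2 to each of these up-sets. For each block $(X,Y)$, answer the batch formed by the points of $P$ in $X$ and of $Q$ in $Y$, omitting the designated coordinates.

Every mark made is correct, and every $v$ that should be marked is. The recursion in the first case has depth $O(\log\log n)$, since $\log N$ shrinks by a constant factor. Hence the time per point satisfies

$$\delta_d=O(\log\log n)\big(\delta_{d-1}+\log n\cdot2^{O(\sqrt{\log\log n})}\,\delta_{d-2}\big),$$

which gives the claim. □

**Corollary 4** *If the points of $P$ have real keys, then in $O(N\delta_d\log n)$ time one can find, for every $v\in Q$, a $u\preceq v$ in $P$ of largest key, or report that there is none.*

*Proof:* Discard the points of $Q$ left unmarked by one batch. Split $P$ at its median key. A batch with the upper half tells each $v$ which half holds its answer. Recurse on both halves. There are $O(\log n)$ levels, each of total size at most $N$. □

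Both results also hold with the ordering reversed.

## 4 $L_1$ and $L_2$ Isotonic Regression

We regard the errors at the points as variables in a covering problem. It is solved by an adaptation of Young's parallel covering algorithm [18], with Cohen's estimator [7] replacing the sums over constraints. In this section, evaluating an exponential or drawing an exponential random variable counts as one operation.

**Theorem 5** *Let $d\ge2$, $p\in\{1,2\}$ and $1/n\le\varepsilon\le1/10$. Suppose the values and weights are integers in $[1,M]$, where $M=n^{O(1)}$. With high probability, an isotonic function whose $L_p$ error is at most $1+\varepsilon$ times the optimum can be found in $\varepsilon^{-7}n\log^{\lfloor d/2\rfloor+6+o(1)}n$ time.*

*Proof:* It suffices to obtain the factor $1+O(\varepsilon)$. Write $\|\cdot\|$ for $\|\cdot\|_p$ and $E$ for the optimal error. Corollary 4 tests whether $f$ is isotonic. Assume it is not, so that $E\ge1/2$.

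*The covering problem.* A *constraint* is a triple $c=(u,v,\Delta)$, where $u\preceq v$, $\Delta\ge1$ is a power of $1+\varepsilon$, and $f(u)-f(v)\ge\Delta$. Let $C=n^{O(1)}$ be the number of constraints, and put $c(x)=(x_u+x_v)/\Delta$.

If $g^*$ is optimal then $x^*=|f-g^*|$ has $c(x^*)\ge1$ for all $c$. Conversely, suppose $x\ge0$ has $c(x)\ge1$ for all $c$. Then $(1+\varepsilon)(x_u+x_v)\ge f(u)-f(v)$ whenever $u\preceq v$. Therefore

$$g(v)=\max_{u\preceq v}\big(f(u)-(1+\varepsilon)x_u\big)$$

is isotonic and satisfies $|f-g|\le(1+\varepsilon)x$. Corollary 4 computes $g$.

*The algorithm.* Let $\eta=\varepsilon^{-1}\ln(3C)$ and $\gamma=\varepsilon/\eta$. Call $c$ *active* if $c(x)<1$. With sums taken over active constraints, define

$$\Phi=\sum_c e^{-\eta c(x)},\qquad a_v=\sum_{c\ni v}\frac{e^{-\eta c(x)}}{\Delta_c},\qquad r_v=\frac{a_v}{w(v)x_v^{p-1}},\qquad\rho=\max_v r_v.$$

Start with all $x_v=\varepsilon/(2nM)$, so that $\|x\|\le\varepsilon E$. While a constraint is active, do the following:

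1. Estimate every $r_v$ within a factor $1+\varepsilon$.
2. Let $A$ consist of the points whose estimate is at least $(1+\varepsilon)^{-3}$ times the largest estimate.
3. Multiply $x_v$ by $1+\gamma$ for each $v\in A$.

Thus $A$ contains every $v$ with $r_v\ge\rho/(1+\varepsilon)$, and all its members have $r_v\ge\rho/(1+\varepsilon)^5$.

*The error.* Consider an iteration taking $x,\Phi$ to $x',\Phi'$, and let $\sigma=\sum_{v\in A}a_vx_v$. Since $c(x^*)\ge1$, Hölder's inequality gives

$$\Phi\le\sum_va_vx_v^*\le\rho\sum_vw(v)x_v^{p-1}x^*_v\le\rho\|x\|^{p-1}E.$$

Using $w(v)x_v^p=a_vx_v/r_v$ for $v\in A$, we obtain

$$\|x'\|-\|x\|\le\frac{\|x'\|^p-\|x\|^p}{p\|x\|^{p-1}}\le\frac{(1+\varepsilon)^6\gamma\sigma}{\rho\|x\|^{p-1}}\le(1+\varepsilon)^6E\,\frac{\gamma\sigma}{\Phi}.$$

Each active $c(x)$ grows by some $t_c\le\gamma$, and $\sum_ce^{-\eta c(x)}t_c=\gamma\sigma$. As $\eta t_c\le\varepsilon$, we have $e^{-\eta t_c}\le1-(1-\varepsilon)\eta t_c$. Hence $\Phi'\le\Phi-(1-\varepsilon)\eta\gamma\sigma$, and so

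$$\|x'\|-\|x\|\le(1+O(\varepsilon))\,E\,\eta^{-1}\ln(\Phi/\Phi').$$

Initially $\Phi\le C$, and $\Phi\ge e^{-\eta}$ at the start of the last iteration. Summing shows that $\|x\|\le(1+O(\varepsilon))E$ at that time. The last iteration multiplies this by at most $1+\gamma$.

*The number of iterations.* A point of $A$ is in an active constraint, so it has $x_v<M$. Hence no point is in $A$ more than $R=O(\gamma^{-1}\log n)$ times. No $r_v$ ever increases. Over any $R+1$ consecutive iterations $\rho$ must therefore drop by a factor $1+\varepsilon$, since otherwise the point attaining $\rho$ in the last of them was in $A$ in all of them. While the algorithm runs, $e^{-\eta}M^{-3}\le\rho\le n^{O(1)}$. So there are $O(\varepsilon^{-4}\log^3n)$ iterations.

*The estimates.* Fix $\Delta$. The active constraints $(u,v,\Delta)$ contribute $\Delta^{-1}e^{-\eta x_v/\Delta}\sum_ue^{-\eta x_u/\Delta}$ to $a_v$, where $u$ ranges over the points with

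$$u\preceq v,\qquad f(u)\ge f(v)+\Delta,\qquad x_u<\Delta-x_v.$$

After ranking, this is a componentwise comparison in $d+2$ dimensions.

Give each $u$ an independent exponential key of rate $e^{-\eta x_u/\Delta}$. The least key in the range of $v$ is exponential with rate equal to the required sum, and Corollary 4 finds it for every $v$. The reciprocal of the mean of $O(\varepsilon^{-2}\log n)$ repetitions estimates the sum within a factor $1+\varepsilon$ with high probability. Empty sums are recognized exactly. Constraints in which $v$ is the lower point are handled symmetrically.

There are $O(\varepsilon^{-1}\log n)$ values of $\Delta$, so the total time is $O(\varepsilon^{-7}n\,\delta_{d+2}\log^6n)$. □

For unweighted data, the approximation can be used to isolate a small problem that is then solved exactly.

**Theorem 6** *Let $d\ge2$, and suppose the unweighted real data $f$ can be made isotonic by changing $k$ values. With high probability, an exact $L_1$ isotonic regression can be found in $n\log^{\lfloor d/2\rfloor+O(1)}n+k\log^{d+O(1)}n$ time.*

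*Proof:* We use the partitioning reduction of [13, 14]. It has $O(\log n)$ rounds. In each round $V$ is divided into disjoint subsets, and on each subset $f$ is thresholded to ones and zeros. What is needed for a subset is a minimum vertex cover of the bipartite graph $H$ that joins a one $u$ to a zero $v$ when $u\preceq v$.

Let $\kappa$ be the size of this cover. Each edge of $H$ has $f(u)>f(v)$, so it contains one of the $k$ changed points. Thus the values of $\kappa$ in one round sum to at most $k$. On $O(\kappa)$ points, maximum matchings and minimum covers take $\kappa\log^{d+O(1)}n$ time, by running [17] on the condensed rendezvous dag. We reduce $H$ to that size.

Run the algorithm of Theorem 5 on the thresholded data, with $p=1$, constant $\varepsilon$, and logarithms taken with respect to the original $n$. Then $X=\{v:x_v\ge1/2\}$ is a cover of size $O(\kappa)$. Let $X_1$ be the ones in $X$, and let $Z$ be the zeros outside $X$. All neighbors of $Z$ are in $X_1$. The subsets of $Z$ that can be matched form a matroid, and we find a basis $B$ by sampling, in the manner of Clarkson [6].

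Start with $B$ empty. A point $z\in Z\setminus B$ is outside the span of $B$ iff it has a neighbor left free by some matching of $B$ into $X_1$. The points that can be left free are read from the residual network, and one batch then finds all such $z$. If there are any, draw $2|X|$ of them independently, and replace $B$ by a basis of $B$ and the sample.

The probability that the $i$th draw increases the rank is nonincreasing in $i$, and these probabilities sum to at most $|X|$. A further draw would thus increase the rank with probability less than $1/2$. So the expected number of unspanned points halves, and $O(\log n)$ repetitions suffice with high probability.

Find $B'$ symmetrically among the ones outside $X$, and let $Y=X\cup B\cup B'$. We claim that $H[Y]$ contains a maximum matching of $H$. Suppose a maximum matching pairs $T\subseteq X_1$ with points of $Z$. By the Mendelsohn–Dulmage theorem [11], matchable sets on opposite sides of a bipartite graph can be covered by one matching. So some matching between $X_1$ and $Z$ covers both $T$ and $B$. Since $B$ is a basis, this matching sends $T$ into $B$, and we may substitute its edges at $T$. The same argument applies to $B'$, proving the claim.

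Finally, for each $x\in X$ with a neighbor outside $Y$, add one such neighbor, found by Corollary 4. Compute a minimum cover $K$ of the graph induced by the enlarged set. By König's theorem $K$ consists of one endpoint of each edge of a maximum matching inside $Y$. So $K$ contains no added point, and hence contains every such $x$. Any edge of $H$ not inside $Y$ meets one of these $x$. Therefore $K$ is a minimum cover of $H$. □

## 5 $L_\infty$ Isotonic Regression

Associate with each point the lines

$$\alpha_v(t)=w(v)(f(v)-t),\qquad\beta_v(t)=w(v)(t-f(v)).$$

Let $e(u,v)$ be the height at which $\alpha_u$ and $\beta_v$ cross. The optimal error is $E=\max_{u\preceq v}e(u,v)$ (see [15]). There are usually many optimal regressions, and [14] studies the following.

- Min, the pointwise least, equals $\max_{u\preceq v}(f(u)-E/w(u))$ at $v$. Max is symmetric.
- For unweighted data, Basic at $v$ is the average of $\max_{u\preceq v}f(u)$ and $\min_{u\succeq v}f(u)$.
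- For unweighted data, Prefix at $v$ is $\min_{z\succeq v}\frac12(f(z)+\max_{u\preceq z}f(u))$.
- Strict is the unique isotonic function whose weighted errors, sorted in decreasing order, are lexicographically least [10, 12].

**Theorem 7** *For $d\ge4$ and arbitrary real data, an $L_\infty$ isotonic regression can be found deterministically in*

*a) $n\log^{\lfloor d/2\rfloor+o(1)}n$ time for Min and Max, and for Basic and Prefix if the data is unweighted;*

*b) $n\log^{\lfloor d/2\rfloor+1+o(1)}n$ time for Strict. This also holds for $d=2,3$.*

Once $E$ is known, a) follows from Corollary 4 and the formulas above. Section 5.1 finds $E$, and Section 5.2 proves b).

Both use slope selection [8]: among the crossings of pairs of $N$ lines, the one whose abscissa has a given rank can be found in $O(N\log N)$ time. Crossings are counted with multiplicity, and ties are resolved by symbolic perturbation. The rank of a given abscissa is an inversion count. So in $O(N\log N)$ time one can find the *median crossing* $t$ in an open interval $I$, or learn that $I$ has none. Each side of $t$ contains at most half of the crossings in $I$.

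### 5.1 The Optimal Error

*Proof of Theorem 7 a):* A subproblem consists of sets $P,Q$ and an open interval $I$. Initially $P$ and $Q$ are copies of $V$ and $I=\mathbb R$. Let $t$ be the median crossing in $I$ of the lines $\alpha_u$, $u\in P$, and $\beta_v$, $v\in Q$. Compute

$$E_t=\max\{\min(\alpha_u(t),\beta_v(t)):u\in P,\ v\in Q,\ u\preceq v\}.$$

Stop if there is no crossing or no such pair. Otherwise recurse on the part of $I$ to the right of $t$, with the sets $\{u\in P:\alpha_u(t)>E_t\}$ and $\{v\in Q:\beta_v(t)\le E_t\}$. Recurse on the part to the left with the remaining points.

Always $E_t\le E$. Suppose a subproblem contains a pair $u\preceq v$ with $e(u,v)=E$, whose lines cross at $t^*\in I$. If $E_t<E$ then $t^*\ne t$. If $t^*>t$ then $\alpha_u(t)>E>E_t$, which forces $\beta_v(t)\le E_t$, so the pair goes right. If $t^*<t$ it similarly goes left. The recursion has depth $O(\log n)$, and hence some subproblem has $E_t=E$.

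To compute $E_t$, sort the $N$ points by decreasing height of their lines at $t$. We need the first point that forms a pair $u\preceq v$ with an earlier one. One batch tests whether the first half of the list contains a pair. If so, recurse on that half. If not, two batches find the first point of the second half that pairs with the first half. Recurse on the second half and take the earlier answer.

The sizes decrease geometrically, so this takes $O(N\delta_d)$ time after sorting. The subproblems at one depth are disjoint, and the total time is $O(n(\delta_d+\log n)\log n)$. □

### 5.2 Strict $L_\infty$ Isotonic Regression

Write $S$ for Strict and $\mathrm{err}(v)=w(v)|f(v)-S(v)|$. The algorithm in [14] fixes the values of $S$ in decreasing order of error. Algorithm A instead partitions by regression value, as [13] does for finite $p$. This is possible because comparing $S$ with a threshold is a greedy problem.

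**Lemma 8** *If $S(v)<f(v)$, then some $u\succeq v$ has $S(u)=S(v)$, $f(u)<S(u)$ and $\mathrm{err}(u)\ge\mathrm{err}(v)$. The symmetric statement holds if $S(v)>f(v)$.*

*Proof:* Suppose not, and raise $S$ slightly on $\{u\succeq v:S(u)=S(v)\}$. The function remains isotonic. The error at $v$ decreases, and every error that increases stays below $\mathrm{err}(v)$. This contradicts lexicographic minimality. □

Apply the lemma to a point of largest error among those with $S=s$. It shows that $s$ is the abscissa of a crossing of some $\alpha_u$ and $\beta_v$ with $S(u)=S(v)=s$. If that error is zero, take $u=v$.

Fix $t$. Call $v$ *high* if $f(v)>t$ and *low* otherwise. A high $u$ and a low $v$ *conflict* if $u\preceq v$.

**Lemma 9** *Let $V'=S^{-1}(I)$ for an interval $I$. Scan $V'$ in decreasing order of $\pi(v)=w(v)|f(v)-t|$, with low points first in ties. Accept a point unless it conflicts with one already accepted. Then $S(v)>t$ iff $v$ is high and accepted, or low and rejected.*

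*Proof:* Say that $v$ *agrees* if it is high and $S(v)>t$, or low and $S(v)\le t$. We show by induction along the scan that exactly the agreeing points are accepted. Since $S$ is isotonic, agreeing points never conflict. It remains to show that any other $v$ conflicts with an earlier agreeing point of $V'$.

If $v$ is high then $S(v)\le t<f(v)$. The point $u\succeq v$ given by Lemma 8 is in $V'$, is low, and agrees. Moreover $\pi(u)\ge\mathrm{err}(u)\ge\mathrm{err}(v)\ge\pi(v)$, so $u$ is earlier.

If $v$ is low then $f(v)\le t<S(v)$. Lemma 8 gives a high, agreeing $u\preceq v$ in $V'$, with $\pi(u)>\mathrm{err}(u)\ge\mathrm{err}(v)>\pi(v)$. □

Negating $f$ and reversing the ordering gives the same test for $S(v)<t$.

```
1  procedure Solve(V', I)    {V' is the set where S lies in the open interval I}
2    if V' is empty then return
3    t = median crossing in I of the lines α_v, β_v, v in V'
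4    use Lemma 9 to find V- = {v in V': S(v) < t} and V+ = {v in V': S(v) > t}
5    S(v) = t for all other v in V'
6    Solve(V-, I ∩ (-∞, t));  Solve(V+, I ∩ (t, ∞))
```

Algorithm A: Solve$(V,\mathbb R)$ computes Strict

*Proof of Theorem 7 b):* The remark after Lemma 8 guarantees a crossing at line 3. The number of crossings at least halves with each call, so the depth is $O(\log n)$.

We carry out the scan by halving, as in [2]. Recursively decide the first half of the list. Use two batches to reject the points of the second half that conflict with accepted points of the first. Then recursively decide the remaining points. For $N$ points this takes $O(N\delta_d\log n)$ time, and the total is $O(n\delta_d\log^2n)$. □

**Corollary 10** *On any dag with $n$ vertices, $m$ edges and positive weights, Strict can be found in $O(m\log n+n\log^2n)$ time.*

*Proof:* Lemmas 8 and 9 hold for any partial order. A path between vertices of $V'$ stays in $V'$, so the induced subgraph represents the ordering on $V'$. When a high vertex is accepted, flag its successors. When a low one is accepted, flag its predecessors with a second flag. These flags identify all conflicts. Each search stops at vertices already carrying its flag, so a scan takes linear time after sorting. □

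In particular, for points forming a grid Strict takes $O(n\log^2n)$ time in every fixed dimension.

## 6 Final Comments

The reductions in Theorems 5 and 7 use the geometry only through batches, so any faster batch algorithm improves them. Conversely, $L_\infty$ regression decides whether any of $n$ boxes in $\lfloor d/2\rfloor$ dimensions contains one of $n$ points. To see this, use two coordinates per axis, and give the points value 1 and the boxes value 0. An exponent substantially below $d/2$ would therefore also improve batched orthogonal range searching.

The constants grow quickly with $d$, and no claim is made about practical speed.

It remains open whether the exponent can be halved for exact $L_1$ and $L_2$ regression in the worst case. The flow algorithms behind the present bounds examine the ordering adaptively, and we do not know how to arrange their work into batches. The same question is open for weighted Prefix.

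## Appendix: Covering the Pairs that Cross an Up-set

*Proof of Lemma 2:* Let $U$ be the up-set. Each axis-parallel line $L$ of the grid gives a 1-block $(L\setminus U,L\cap U)$. These have load $d$ and cover the crossing pairs that differ in just one coordinate. Call the other crossing pairs *oblique*.

Fix an integer $r\ge2$. Let $F_h$ be the least load of 2-blocks that suffices to cover the oblique pairs, for every up-set in every grid of dimension at most $d$ with all $b_i\le r^h$. Then $F_0\le d^2$: for each two coordinates, take the cells where both are 0 and the cells where both are 1.

For $h\ge1$ put

$$\lambda=r^{h-1},\qquad\varphi=\sum_i\lceil b_i/\lambda\rceil\le dr,\qquad K=(d+1)(F_{h-1}+d^2r^h).$$

We show by induction on $\varphi$ that load $\varphi K$ suffices. If $\varphi=0$ there is only one cell. Otherwise discard the coordinates with $b_i=0$, and let $a$ coordinates remain.

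Let $\bar x$ be obtained from $x$ by keeping the leading $\min(\lambda,b_i)$ bits of each coordinate $i$. Then $W=\{\bar u:u\in U\}$ is an up-set in this coarser grid. Let $\tau$ be its labeling.

Consider an oblique pair $(x,y)$. Since $y\in U$, we have $\tau(\bar y)\ge1$. If $\tau(\bar x)$ were $a+1$, some $u\in U$ would be smaller than $x$ in every coordinate, contradicting $x\notin U$. By Lemma 1, one of the following holds.

*Case 1: $\tau(\bar x)=\tau(\bar y)=j$, where $1\le j\le a$.* Then $\bar x_j=\bar y_j$. Fixing coarse coordinate $j$ defines a slab, which is a grid with $\varphi$ reduced by 1. Cover each slab by induction, using its intersection with $U$, and keep in its blocks only the cells whose coarse label is $j$. A cell is kept in the blocks of at most one slab, so the load is at most $(\varphi-1)K$.

*Case 2: $\tau(\bar x)<\tau(\bar y)$.* Then $(\bar x,\bar y)$ crosses one of the $a+1$ up-sets $\{\tau\ge j\}$. For each of these, cover the coarse crossing pairs by 2-blocks of load $F_{h-1}$ and 1-blocks of load $d$. Their preimages are blocks of the original grid.

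Refine each of these 1-blocks $(X,Y)$ in the standard way [1]. For each undesignated coordinate, and each internal node of the binary tree on that coordinate, pair the part of $X$ under the left child with the part of $Y$ under the right child. These are 2-blocks. They cover every oblique pair in $X\times Y$, since such a pair differs in an undesignated coordinate. The refinement multiplies the load by at most $dr^h$, so this case has load at most $K$.

This completes the induction, and so $F_h\le drK$. With $c=d(d+1)$ we get

$$F_h/r^h\le c\,F_{h-1}/r^{h-1}+cd^2r,$$

and hence $F_h\le3d^2c^hr^{h+1}$. For $b\ge2$ take $h=\lceil\sqrt{\lg b}\rceil$ and $r=2^h$. Then $b\le r^h\le4^hb$, so the load is $b\,2^{O(\sqrt{\log b})}$. The case $b=1$ is covered by $F_0$.

It remains to bound the time. A call on a grid of $G$ cells does $G\,b^{O(1)}$ work of its own, and makes calls on grids with at most $(2d+1)G$ cells in total. Each call reduces $\varphi$ or $h$, so the depth is $O(hr)=o(b)$. The total time is therefore $2^{db+o(b)}=O(2^{(d+1)b})$. □
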